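# The Error Floor of Clustered Federated Learning with Differential Privacy: Tight Bounds under Misclustering and Arbitrary Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the clustered federated learning (CFL) algorithm of Wei, Xu, Mao and Chen, in which users choose their own tasks and add Gaussian noise for differential privacy (DP). The convergence bound stated for this algorithm is quadratic in the model dimension $d$, and it is incorrect as written. For the same algorithm and learning rate, we prove that the last global model converges linearly to an error floor of order
$$\frac{q^2(\zeta_1+\zeta_2ds^2)}{\mu}+\frac{(v\zeta_1+ds^2)(1+\ln\kappa)}{L},$$
provided $v\zeta_2\le1/8$. Here $\kappa=L/\mu$ is the condition number, $s^2$ bounds the aggregated DP variance, $q$ and $v$ bound the first two moments of the clustering and scheduling error, and $\zeta_1,\zeta_2$ are gradient growth constants. We prove a matching lower bound when $d\ge\max\{2,1+\ln\kappa\}$ and $\zeta_2\ge4$. The logarithm in the DP term is caused by changes in the noise level. Without clustering error, a constant level gives a floor of at most $ds^2/(2L)$, whereas *lowering* the noise in some rounds can raise the floor by a factor of order $\min\{d,1+\ln\kappa\}$. The upper bound extends to a class of non-convex losses.

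## I. Introduction

Federated learning trains a model on data that stay with the users. When the users follow several different distributions, CFL groups them and trains one model for each group. Three effects limit its accuracy in a wireless network. First, a user may choose the wrong group, which deprives one task of data and contaminates another. Second, the base stations (BSs) can serve only some users in a round. Finally, the users add DP noise, and the variance that remains after aggregation changes with the schedule.

Several works [1]–[8] analyze training under such errors. In [2], convergence of CFL is proved from a good initialization, and [4], [5] design private clustering methods. The authors of [3] bound the effect of packet errors and user selection. Wei et al. [1] apply this type of argument to CFL with DP, and their Theorem 1 is our starting point. The authors of [6] treat general biased gradients. Tight floors under adversarial dropout and Byzantine users are given in [7] and [8]. However, at a learning rate of order $1/L$, the descent argument behind [1], [3], [6] charges zero-mean noise at the rate $1/\mu$, as if it were bias. The tight floors in [7], [8] are reached with vanishing learning rates.

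A second line of work [9]–[14] studies the last iterate of stochastic gradient descent. Logarithmic upper bounds for unbiased gradients and convex losses appear in [9], [10]. Condat and Richtárik [11] obtain exact bounds with an envelope potential, extending an earlier result for the unconstrained case. Lower bounds are given in [11]–[14], and [13] determines the role of the dimension for the deterministic subgradient method. However, these upper bounds do not cover the bias that misclustering creates. The lower bounds use nonsmooth losses or noise designed for the instance. They do not apply to DP noise, which is isotropic and Gaussian.

This paper determines the error floor of the algorithm in [1] without changing the algorithm. Our contributions are as follows.

- We replace Theorem 1 of [1] by a bound that holds for adaptive scheduling and arbitrarily correlated clustering errors. Only the conditional mean of the error is charged at the rate $1/\mu$. All fluctuations are charged at the rate $(1+\ln\kappa)/L$, which improves on the descent argument by a factor of order $\kappa/(1+\ln\kappa)$. The bound also covers the non-convex setting of [1].
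- We show that isotropic Gaussian noise switching between any two distinct levels can produce a floor of order $d\min\{d,1+\ln\kappa\}s^2/L$ on a smooth, strongly convex loss. We know of no earlier logarithmic lower bound for such noise at a constant learning rate.
- We show that every term of the floor is necessary, including a term in which DP noise amplifies the clustering bias. In the low-dimensional range $d<1+\ln\kappa$, a gap remains between our bounds.

Section II describes the model. Section III gives the upper bounds and Section IV the lower bounds. Section V concludes, and the longer proofs are in the appendices.

## II. System Model and Problem Formulation

There are $K$ learning tasks. We fix one task and omit its index. User $i$ has data size $X_i$, which we treat as a positive real weight, and average loss $f_i:\mathbb R^d\to\mathbb R$. For a set $\mathcal S$ of users, put $X(\mathcal S)=\sum_{i\in\mathcal S}X_i$. The set of true members of the task is $\mathcal T$, and the other users are called intruders. The task loss is
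$$F(w)=\frac1{X(\mathcal T)}\sum_{i\in\mathcal T}X_if_i(w),\qquad F^*=\inf F>-\infty .$$

### A. Training Procedure

Training starts from a fixed model $w_0$. Round $t$ has three steps.

*1) Task identification and scheduling:* Each user declares a task, and the BSs schedule some users. Let $\mathcal S_t$ be the set of scheduled users that declared our task.

*2) Local update:* User $i\in\mathcal S_t$ computes $\nabla f_i(w_t)+n_{i,t}$, where $n_{i,t}\sim N(0,\sigma_{i,t}^2I_d)$ is fresh, independent noise.

*3) Aggregation:* With learning rate $1/L$, the global model becomes
$$w_{t+1}=w_t-\frac1L\sum_{i\in\mathcal S_t}\frac{X_i}{X(\mathcal S_t)}\big(\nabla f_i(w_t)+n_{i,t}\big).\tag{1}$$

This is the recursion analyzed in [1]. An empty sum is zero. Let $\mathcal F_t$ be the history up to and including $w_t$. The set $\mathcal S_t$ and the levels $\sigma_{i,t}$ may depend on $\mathcal F_t$ and on further randomness, but they are fixed before the noise of round $t$ is drawn.

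### B. Clustering Error and DP Noise Model

We rewrite (1) as
$$w_{t+1}=w_t-\frac1L\big(\nabla F(w_t)+b_t+s_t\xi_t\big),\qquad s_t^2=\sum_{i\in\mathcal S_t}\frac{X_i^2\sigma_{i,t}^2}{X(\mathcal S_t)^2}.\tag{2}$$
Here $\xi_t\sim N(0,I_d)$ is independent of $(\mathcal F_t,b_t,s_t)$, and $b_t$ is the difference between the average gradients over $\mathcal S_t$ and over $\mathcal T$. We measure the mismatch between these sets by
$$\delta_t=1-\frac{X(\mathcal S_t\cap\mathcal T)}{\max\{X(\mathcal S_t),X(\mathcal T)\}}\le\frac{X(\mathcal T\setminus\mathcal S_t)+X(\mathcal S_t\setminus\mathcal T)}{X(\mathcal T)}.\tag{3}$$
For nonempty $\mathcal S_t$, this is the total variation distance between the two vectors of averaging weights. Let $q,v,s$ be constants such that, in every round,
$$\mathbb E[\delta_t\mid\mathcal F_t]\le q,\qquad\mathbb E[\delta_t^2\mid\mathcal F_t]\le v,\qquad\mathbb E[s_t^2\mid\mathcal F_t]\le s^2.\tag{4}$$
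Since $0\le\delta_t\le1$, we may and do assume $q^2\le v\le q\le1$.

These constants can be read off from the model of [1]. Suppose that the scheduling indicators $a_i(t)$ are determined by $\mathcal F_t$. Suppose also that, given $\mathcal F_t$, user $i$ declares each wrong task with probability $p_i^t/(K-1)$. Then (3) gives
$$\mathbb E[\delta_t\mid\mathcal F_t]\le Q_0+\sum_{i\notin\mathcal T}\frac{X_ia_i(t)p_i^t}{(K-1)X(\mathcal T)},\qquad Q_0=1-\sum_{i\in\mathcal T}\frac{X_ia_i(t)(1-p_i^t)}{X(\mathcal T)}.$$
Any uniform bound on the right side, capped at one, can serve as both $q$ and $v$. No independence between users is needed. One can always take $s=\sigma_{\max}$, the largest noise level. If at least $n$ users of equal size are aggregated in each round, one can take $s^2=\sigma_{\max}^2/n$.

### C. Problem Formulation

Let $\Delta_t=\mathbb E[F(w_t)-F^*]$. We seek a bound on $\Delta_T$ for every $T$, and the worst-case order of the *error floor* $\limsup_{T\to\infty}\Delta_T$. The difficulty is that the errors interact. DP noise enlarges the gradients, larger gradients allow a larger $b_t$, and the set $\mathcal S_t$ determines both $b_t$ and $s_t$.

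## III. Upper Bounds on the CFL Convergence Rate

### A. CFL with Convex Loss Functions

We use the assumptions of [1]. The second is needed only for each user's average loss, and not for each sample.

- **(A1)** $F$ is twice continuously differentiable and $\mu I\preceq\nabla^2F\preceq LI$, with $\mu>0$. We write $\kappa=L/\mu$.
- **(A2)** For every user $i$ and every $w$, $\|\nabla f_i(w)\|^2\le R(w)^2:=\zeta_1+\zeta_2\|\nabla F(w)\|^2$.

By (A2) and the definition of $\delta_t$,
$$\|b_t\|\le2\delta_tR(w_t).\tag{5}$$
Define
$$\rho=4v\zeta_2,\qquad\Gamma=\frac{\zeta_1+\zeta_2ds^2}{1-\rho},\qquad W=ds^2+4(v-q^2)\Gamma .$$

**Theorem 1.** *Assume (A1), (A2), (4) and $\rho<1$. For every $\varepsilon\in(0,1]$ and every $T\ge0$,*
$$\Delta_T\le\Big(1-\frac{1-\rho}{(1+\varepsilon)\kappa}\Big)^T\Delta_0+(1+\varepsilon)\frac{2q^2\Gamma}{\mu}+\frac{5(3+\ln\kappa)}{\varepsilon}\,\frac WL.\tag{6}$$

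*Proof.* The proof is given in Appendix A.

For comparison, Theorem 1 of [1] states that, with $Q_1=(1-(1-4\zeta_2)/\kappa)Q_0$,
$$\Delta_{t+1}\le Q_1\Delta_t+\frac{2\zeta_1Q_0}{L}+\frac{d^2\sigma_{\max}^2}{2L}.\tag{7}$$
This cannot hold in general. If all users are scheduled and correctly clustered and there is no noise, (7) says that one gradient step minimizes any strongly convex quadratic. The cause is the last step of the proof in [1], which replaces $1-(1-4\zeta_2)Q_0/\kappa$ by $Q_1$.

The accompanying convergence condition $\zeta_2<1/4$ is also too restrictive. Averaging (A2) over $\mathcal T$ and letting $\|\nabla F\|\to\infty$ shows that (A1) and (A2) force $\zeta_2\ge1$. Our condition $4v\zeta_2<1$ allows every $\zeta_2$ when clustering and scheduling are accurate enough.

A valid form of the descent argument in [1], [3], [6] follows from smoothness, (4) and (5):
$$\Delta_{t+1}\le\Delta_t-\frac{\mathbb E\|\nabla F(w_t)\|^2}{2L}+\frac{4v\,\mathbb ER(w_t)^2+ds^2}{2L}.\tag{8}$$
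Together with $\|\nabla F\|^2\ge2\mu(F-F^*)$, it gives the floor $(4v\zeta_1+ds^2)/(2\mu(1-\rho))$. Table I compares this with (6).

**TABLE I.** Orders of the error floor for $\rho\le1/2$.

| Bound | Clustering term | DP term |
|---|---|---|
| Descent argument (8) | $v\zeta_1/\mu$ | $ds^2/\mu$ |
| Theorem 1 | $q^2\zeta_1/\mu+v\zeta_1(1+\ln\kappa)/L$ | $q^2\zeta_2ds^2/\mu+ds^2(1+\ln\kappa)/L$ |

When $s=0$ and $v=q^2$, we have $W=0$, and letting $\varepsilon\to0$ in (6) gives the floor $2q^2\Gamma/\mu$. The next proposition shows that this constant and the threshold $\rho<1$ are exact. It realizes an oracle example of [6] with three users.

**Proposition 1.** *Let $d=1$, $s=0$, $0<q<1/2$, $v=q^2$, $\zeta_1>0$ and $\zeta_2\ge(1-2q)^{-2}$. There is a system satisfying (A1), (A2) and (4) in which $\Delta_T\to2q^2\Gamma/\mu$ if $\rho<1$, and $\Delta_T\to\infty$ if $\rho\ge1$.*

*Proof.* Let $F(x)=\mu x^2/2$. Take two members with weights $q$ and $1-q$, and with derivatives $R$ and $(\mu x-qR)/(1-q)$. The second derivative in this list has absolute value at most $(\zeta_2^{-1/2}+q)R/(1-q)\le R$, so (A2) holds.

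In every round, replace the first member by an intruder with weight $q$ and derivative $-R$. Then $\delta_t=q$ and $x_{t+1}=(1-1/\kappa)x_t+2qR(x_t)/L$. This map is increasing on $[0,\infty)$ and positive at $0$. From $x_0=0$, the iterates increase to its positive fixed point, or to infinity if there is none. A positive fixed point is a solution of $(1-\rho)\mu^2x^2=4q^2\zeta_1$, which gives both claims. ∎

### B. CFL with Non-convex Loss Functions

We now replace (A1) by the following assumption.

- **(A1′)** $F$ is twice continuously differentiable and $-\mu I\preceq\nabla^2F\preceq LI$, with $0<\mu\le L$. For some $\eta\ge0$ and all $w$, $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*)-\eta$.

These are the two properties used for Theorem 2 of [1]. The second does not follow from the first, so we state it as a hypothesis. We do not need the bounded gradients assumed there.

**Theorem 2.** *Assume (A1′), (A2), (4) and $\rho<1$. Then (6) holds with $\eta/(2\mu)$ added to its right side.*

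*Proof.* The proof is given in Appendix A.

Thus the noise is charged at the rate $(1+\ln\kappa)/L$ even without convexity. For unbiased gradients, a related gain is obtained in [15] by a stagewise regularized method. Theorem 2 concerns the last iterate of the plain recursion and allows bias.

## IV. Lower Bounds on the CFL Error Floor

### A. Cost of a Changing DP Noise Level

We first consider $b_t=0$. For a constant noise level, a standard computation for the Langevin algorithm (cf. [16]) gives a floor with no logarithm.

**Proposition 2.** *Under (A1), if $b_t=0$ and $s_t=s$ for all $t$, then $\lim_T\Delta_T\le ds^2/(2L)$.*

*Proof.* The update is a strict contraction followed by i.i.d. noise. Hence the law of $w_t$ converges in the 2-Wasserstein distance, and both $\Delta_t$ and $\mathbb E\|w_t-w^*\|^2$ converge, where $w^*$ minimizes $F$. Smoothness and convexity give $\langle\nabla F(w),w-w^*\rangle\ge F(w)-F^*+\|\nabla F(w)\|^2/(2L)$. Therefore
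$$\mathbb E\|w_{t+1}-w^*\|^2\le\mathbb E\|w_t-w^*\|^2-2\Delta_t/L+ds^2/L^2 .$$
Letting $t\to\infty$ proves the claim. ∎

One might expect the same bound whenever $s_t\le s$. The next theorem shows that this fails by an unbounded factor.

**Theorem 3.** *For every $\vartheta\in[0,1)$ there is $c(\vartheta)>0$ with the following property. For all $d\ge1$, $L\ge\mu>0$ and $s>0$, there are a loss $F$ satisfying (A1) and a deterministic periodic sequence $s_t\in\{s,\vartheta s\}$ such that (2), with $b_t=0$ and $w_0$ the minimizer of $F$, satisfies*
$$\limsup_{T\to\infty}\Delta_T\ge c(\vartheta)\,\frac{ds^2}{L}\min\{d,1+\ln\kappa\}.$$

*Proof.* The proof is given in Appendix B.

Scheduling alone can create such a sequence. Take $n+1$ users with identical data and one fixed DP level, and schedule either $n$ or $n+1$ of them. Then $b_t=0$ and $\vartheta=\sqrt{n/(n+1)}$. By Proposition 2, the BS could remove the extra factor in this example by *adding* Gaussian noise until the aggregated level equals $s$.

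Theorem 3 also shows that the $d^2$ in (7) cannot simply be changed to $d$. A bound on the floor that holds for all schedules and does not depend on $\kappa$ must be at least of order $d^2s^2/L$.

### B. Tightness of All Terms

Let $\mathcal E$ be the supremum of the error floor over all systems that satisfy (A1), (A2) and (4) with given parameters.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, whenever $d\ge2$, $\zeta_2\ge4$ and $\rho\le1/2$,*
$$\mathcal E\le C\Big[\frac{q^2(\zeta_1+\zeta_2ds^2)}{\mu}+\frac{v\zeta_1+ds^2}{L}(1+\ln\kappa)\Big],$$
$$\mathcal E\ge c\Big[\frac{q^2(\zeta_1+\zeta_2ds^2)}{\mu}+\frac{v\zeta_1+ds^2}{L}\min\{d,1+\ln\kappa\}\Big].$$

*Proof.* The proof is given in Appendix C.

The two bounds agree when $d\ge1+\ln\kappa$, so they determine the floor unless the condition number is exponential in the model size. The term $q^2\zeta_2ds^2/\mu$ shows that privacy and clustering cannot be budgeted separately. Noise in directions of high curvature keeps the gradient large, and intruders can turn this into a drift along a direction of low curvature.

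## V. Conclusions

We bounded the last global model of DP clustered federated learning under adaptive scheduling and correlated clustering errors. The resulting floor is tight up to absolute constants in the range of Theorem 4 with $d\ge1+\ln\kappa$. We also showed that variation of the aggregated noise level is itself a source of error.

Three limitations remain. First, for $d<1+\ln\kappa$ the bounds differ by the factor $(1+\ln\kappa)/d$. In particular, we neither prove nor refute a floor of order $d^2s^2/L$ for all $\kappa$ when $b_t=0$. Second, the constants multiplying the logarithm are not optimized, and the one in Theorem 3 is very small. Finally, the lower bounds concern the recursion (1), and not methods with averaging or decreasing learning rates.

## Appendix A: Proof of Theorems 1 and 2

Since (A1) implies (A1′) with $\eta=0$, it suffices to prove Theorem 2. Dividing all losses and noise vectors by $L$, we may assume $L=1$ and $\mu=1/\kappa$. We also take $F^*=0$. All second moments are finite, by (4), (5) and induction.

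For $0<\lambda<\kappa$, define the Moreau envelope
$$M_\lambda(x)=\min_y\Big\{F(y)+\frac{\|x-y\|^2}{2\lambda}\Big\},\qquad M_0=F.$$
It is nonincreasing in $\lambda$. Envelopes are used as potentials for weakly convex losses in [17] and for last iterates in [11]. Here we need a descent inequality that includes bias, and a way to control errors that grow with $\|\nabla F\|$. Put $a=\varepsilon/10$ and $\gamma=\mu/(1+\varepsilon)$.

**Lemma 1.** *Let $0\le\lambda\le\lambda'\le\min\{\lambda+a,a\kappa\}$. For every $x$ and every square-integrable random vector $e$ with mean $\bar e$,*
$$\mathbb EM_\lambda\big(x-\nabla F(x)-e\big)\le(1-\gamma)M_{\lambda'}(x)+\frac{\gamma\eta}{2\mu}+\frac{\|\bar e\|^2}2+\frac{\mathbb E\|e-\bar e\|^2}{2(1+\lambda)}.$$

*Proof.* Let $p$ be the minimizer defining $M_\lambda(x)$, with $p=x$ if $\lambda=0$. Put $G=\nabla F(p)$, $g=\nabla F(x)$ and $\Lambda=1+\lambda$. Then $x-p=\lambda G$ and $M_\lambda(x)=F(p)+\lambda\|G\|^2/2$. Using the point $p+h/\Lambda$ and the smoothness of $F$, we get
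$$M_\lambda(x+h)\le M_\lambda(x)+\langle G,h\rangle+\frac{\|h\|^2}{2\Lambda}.$$
With $y=g+\bar e$, this gives
$$\mathbb EM_\lambda(x-g-e)\le M_\lambda(x)-\langle G,y\rangle+\frac{\|y\|^2}{2\Lambda}+\frac{\mathbb E\|e-\bar e\|^2}{2\Lambda}.\tag{9}$$

We have $g=G+\lambda HG$, where $H$ is the average Hessian on the segment from $p$ to $x$. Therefore
$$\begin{aligned}-\langle G,y\rangle+\frac{\|y\|^2}{2\Lambda}-\frac{\|\bar e\|^2}2&=\lambda\langle HG,y\rangle-\frac{\lambda\|y\|^2}{2\Lambda}-\frac{\|g\|^2}2\\&\le\frac{\lambda\Lambda}2\|HG\|^2-\frac{\|g\|^2}2\\&=-\frac{\|G\|^2}2+\lambda\Big\langle G,\Big(\frac{H^2}2-H\Big)G\Big\rangle\le-\frac{1-3a}2\|G\|^2.\end{aligned}\tag{10}$$
The last step uses $\lambda\mu\le a$ and the bound $\tau^2/2-\tau\le3\mu/2$ for $\tau\in[-\mu,1]$.

Next we pass from $\lambda$ to $\lambda'$. Suppose $\lambda'>\lambda$. Insert the bound $F(p-u)\ge F(p)-\langle G,u\rangle-\mu\|u\|^2/2$ in the definition of $M_{\lambda'}(x)$ and minimize over $u$. This yields
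$$M_{\lambda'}(x)\ge F(p)+\Big[\frac{\lambda^2}{\lambda'}-\frac{(\lambda'-\lambda)^2}{\lambda'(1-\mu\lambda')}\Big]\frac{\|G\|^2}2 .$$
Consequently
$$M_\lambda(x)-M_{\lambda'}(x)\le\frac{\lambda'-\lambda}{1-\mu\lambda'}\,\frac{\|G\|^2}2\le\frac a{1-a}\,\frac{\|G\|^2}2,\tag{11}$$
which is trivial when $\lambda'=\lambda$.

Finally, (A1′) at $p$ gives
$$(1+a)\|G\|^2\ge(1+\lambda\mu)\|G\|^2\ge2\mu M_\lambda(x)-\eta\ge2\mu M_{\lambda'}(x)-\eta.\tag{12}$$
Since $a\le1/10$, we have $1-3a-\frac a{1-a}\ge1-\frac{37a}9\ge\frac{1+a}{1+10a}=\frac{1+a}{1+\varepsilon}$. Combining this with (9)–(12) proves the lemma. ∎

**Step 1: Iterating the lemma.** Fix $T\ge1$ and put
$$\lambda_t=a\min\{T-t,\kappa\},\qquad c_t=4q^2+\frac{4(v-q^2)}{1+\lambda_{t+1}}.$$
The sequence $c_t$ is nondecreasing and at most $4v$. Apply Lemma 1 conditionally on $\mathcal F_t$, with $\lambda=\lambda_{t+1}$, $\lambda'=\lambda_t$ and $e=b_t+s_t\xi_t$. By (4) and (5), with conditional expectations,
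$$\|\bar e\|^2+\frac{\mathbb E\|e-\bar e\|^2}{\Lambda}=\Big(1-\frac1\Lambda\Big)\|\bar e\|^2+\frac{\mathbb E\|e\|^2}\Lambda\le c_tR(w_t)^2+\frac{ds^2}\Lambda .$$
Since $M_{\lambda_T}=F$ and $M_{\lambda_0}\le F$, iteration gives
$$\Delta_T\le(1-\gamma)^T\Delta_0+\frac\eta{2\mu}+\frac12\sum_{t<T}(1-\gamma)^{T-1-t}\Big[c_t\,\mathbb ER(w_t)^2+\frac{ds^2}{1+\lambda_{t+1}}\Big].\tag{13}$$

**Step 2: Removing the gradient norms.** Inequality (8) uses only smoothness, so it holds under (A1′). Multiplying it by $2\zeta_2$ and using $\zeta_2\|\nabla F\|^2=R^2-\zeta_1$, we obtain
$$\mathbb ER(w_t)^2\le\Gamma+\frac{2\zeta_2}{1-\rho}(\Delta_t-\Delta_{t+1}).\tag{14}$$
We also have $c_t\Gamma+ds^2/(1+\lambda_{t+1})=4q^2\Gamma+W/(1+\lambda_{t+1})$. Splitting the following sum at $j=\kappa$ gives
$$\sum_{j\ge0}\frac{(1-\gamma)^j}{1+a\min\{j,\kappa\}}\le1+\frac{\ln(1+a\kappa)}a+\frac1{a\kappa\gamma}\le\frac{3+\ln\kappa}a .$$
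Substituting (14) into (13) therefore yields
$$\Delta_T\le(1-\gamma)^T\Delta_0+B+\sum_{t<T}\omega_t(\Delta_t-\Delta_{t+1}),\tag{15}$$
where
$$B=\frac\eta{2\mu}+\frac{2q^2\Gamma}\gamma+\frac{3+\ln\kappa}{2a}W,\qquad\omega_t=(1-\gamma)^{T-1-t}\frac{c_t\zeta_2}{1-\rho}.$$
The weights $\omega_t$ are nonnegative and nondecreasing, and $c_t\zeta_2\le\rho$.

**Step 3: Induction on $T$.** Put $r=1-(1-\rho)\gamma$ and $D_t=\Delta_t-B-r^t\Delta_0$. The theorem asserts that $D_T\le0$. This is clear for $T=0$. Assume $D_t\le0$ for all $t<T$. Since $r-(1-\gamma)=\rho\gamma$,
$$\sum_{t<T}\omega_t(r^t-r^{t+1})\le\rho\gamma\sum_{t<T}(1-\gamma)^{T-1-t}r^t=r^T-(1-\gamma)^T .$$
Hence (15) and summation by parts give
$$D_T\le\sum_{t<T}\omega_t(D_t-D_{t+1})=\omega_0D_0+\sum_{t=1}^{T-1}(\omega_t-\omega_{t-1})D_t-\omega_{T-1}D_T\le-\omega_{T-1}D_T .$$
It follows that $D_T\le0$. ∎

## Appendix B: Proof of Theorem 3

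The loss has a large block of fast coordinates, whose norm records the current noise level. It also has $m$ slow coordinates with widely separated time scales. Each change of the noise level pushes one more slow coordinate uphill, before the earlier ones have time to return. The triangular maximum of affine functions follows the pattern of [12]. The new element is that the noise level selects the active piece.

By the rescaling $F\mapsto(s^2/L)F(L\,\cdot/s)$, we may assume $L=s=1$. Put
$$\beta=1-\vartheta,\qquad N=3000,\qquad m=\lfloor\min\{c_1d,\log_N\kappa\}\rfloor .$$
The constants $c_1\in(0,1/2]$ and $m_0\ge1$ are chosen below and depend only on $\beta$. If $m<m_0$, then $\min\{d,1+\ln\kappa\}$ is bounded in terms of $\beta$. In that case $F=\|w\|^2/2$ and $s_t=1$ give $\Delta_T=d/2$ for $T\ge1$, which suffices. Assume from now on that $m\ge m_0$.

**Step 1: The loss.** For any number of arguments, there is a smooth convex function $S$ with the following properties:

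- $\nabla S$ is a probability vector, and $\nabla^2S\preceq I$;
- $S(b)\le\max_ib_i+1$;
- $S(b)=b_j$ whenever $b_j\ge b_i+2$ for all $i\ne j$.

To obtain it, take $\frac12+\max_\pi\{\langle\pi,b\rangle-\|\pi\|^2/2\}$ over probability vectors $\pi$. Its gradient is the projection of $b$ onto the simplex, and it equals $b_j$ when $b_j$ leads by at least $1$. Then convolve it with a smooth symmetric probability density supported in the ball of radius $1/2$.

Let $n=d-m\ge d/2$ and write $w=(y,z)\in\mathbb R^m\times\mathbb R^n$. Define
$$A=10^{-6}\beta^3n,\qquad h_j=N^{j-m-1},\qquad u_j=y_j\sqrt{h_j/A}\quad(1\le j\le m),\qquad u_0=1,$$
$$P_j=\sum_{i=0}^{j-1}(19u_i-14)-u_j\quad(0\le j\le m),$$
$$\psi(z)=\frac{200}\beta\Big[\sqrt{1+\|z\|^2/n}-\sqrt{1+(1-\beta/2)^2}\Big].$$
The loss is
$$F=\frac A2\sum_{j=1}^mu_j^2+\frac{1-\beta/10}2\|z\|^2+A\Phi,\qquad\Phi=S\Big(S\big((P_j)_{j\text{ even}}\big),\ S\big((P_j)_{j\text{ odd}}\big)+\psi(z)\Big).$$

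**Step 2: Verification of (A1).** The function $\Phi$ is convex, because $S$ is convex and nondecreasing in each argument. Hence $\nabla^2F\succeq h_1I\succeq I/\kappa$.

For the upper bound, let dots denote derivatives along a line with direction $(\dot y,\dot z)$. The Cauchy–Schwarz inequality and the geometric growth of $h_j$ give
$$\sum_j\dot P_j^2\le\frac{361\|\dot y\|^2}A\sum_{j=1}^m\sum_{i=1}^jh_i\le\frac{362\|\dot y\|^2}{AN}.$$
Moreover, $\dot\psi^2\le(200/\beta)^2\|\dot z\|^2/n$ and $\ddot\psi\le(200/\beta)\|\dot z\|^2/n$. By the chain rule,
$$A\ddot\Phi\le A\Big(4\sum_j\dot P_j^2+2\dot\psi^2+\ddot\psi\Big)\le\frac12\|\dot y\|^2+\frac\beta{10}\|\dot z\|^2 .$$
Adding the quadratic part of $F$, we get $\nabla^2F\preceq I$.

**Step 3: The active piece.** Say that a point has *type* $j\in\{0,\dots,m\}$ if

- $u_i\in[0.9,1.1]$ for $i<j$, $u_j\in[-0.1,1.1]$, and $|u_i|\le0.1$ for $i>j$;
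- $\psi(z)\ge12$ if $j$ is odd, and $\psi(z)\le-12$ if $j$ is even.

At such a point, the difference $P_{i+1}-P_i=20u_i-u_{i+1}-14$ is at least $2.9$ for $i<j$, at most $8.1$ for $i=j$, and at most $-11.9$ for $i>j$. Thus $P_i\le P_j-2.9$ for all $i\notin\{j,j+1\}$. The inner $S$ with the parity of $j$ therefore equals $P_j$, and the other inner $S$ is at most $P_j+9.1$. The offset $\psi$ then separates the arguments of the outer $S$ by at least $2.9$. Hence
$$\Phi=P_j+\mathbb 1_{\{j\text{ odd}\}}\psi(z)\quad\text{near every point of type }j.\tag{16}$$
The origin has type $0$, so $\nabla\Phi(0)=0$. It therefore minimizes both $\Phi$ and $F$, and
$$F-F^*\ge\frac A2\sum_{j=1}^mu_j^2.\tag{17}$$

**Step 4: The schedule.** A period consists of phases $0,1,\dots,m$ in this order. Phase $0$ has $N^{2m}$ rounds, and phase $j\ge1$ has $4/h_j$ rounds. The period length $\Pi$ satisfies $N^{2m}\le\Pi\le2N^{2m}$. Set $s_t=1$ if round $t+1$ lies in an odd phase, and $s_t=\vartheta$ otherwise.

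Consider the first period, with $w_0=0$. Write $\xi_{t,j}$ for the $y_j$-coordinate of $\xi_t$, and $\xi_t^z$ for its $z$-block. For $1\le j\le m$, define two sequences starting at zero by
$$\bar u_{j,t+1}=(1-h_j)\bar u_{j,t}+h_jg_{j,t},\qquad e_{j,t+1}=(1-h_j)e_{j,t}-\sqrt{h_j/A}\,s_t\xi_{t,j}.\tag{18}$$
Here $g_{j,t}$ equals $0$ before phase $j$, $1$ during it, and $-19$ after it.

The sequence $\bar u_j$ is zero until phase $j$. During that phase it rises, within $[0,1]$, to at least $1-e^{-4}>0.98$. Afterwards it falls by at most $20h_j$ per round, for at most $4/(h_j(N-1))$ rounds. It therefore stays in $[0.95,1]$ from the end of phase $j$ through time $\Pi$.

Each $e_{j,t}$ is a centered Gaussian with variance at most $1/A$. Let $\Omega$ be the event that $|e_{j,t}|\le0.05$ for all $j$ and all $t\le\Pi$, and that $|\,\|\xi_t^z\|/\sqrt n-1|\le\beta/10$ for all $t<\Pi$. Gaussian and chi-square tail bounds give, for an absolute constant $c_2>0$,
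$$\Pr(\Omega^c)\le2N^{2m}\big(2me^{-A/800}+2e^{-c_2\beta^2n}\big).$$
Since $n\ge m/(2c_1)$, this is at most $1/2$ when $c_1$ is small enough.

**Step 5: The trajectory on $\Omega$.** At every point, $A\nabla_z\Phi$ is a multiple of $z$, with coefficient between $0$ and $200A/(\beta n)\le\beta/10$. Hence
$$z_{t+1}=\theta_tz_t-s_t\xi_t^z,\qquad0\le\theta_t\le\beta/10 .$$
On $\Omega$, induction gives $\|z_t\|\le1.5\sqrt n$, and so
$$\big|\,\|z_{t+1}\|/\sqrt n-s_t\big|\le\beta/4 .$$
The derivative of $\sqrt{1+r^2}$ is at least $0.24$ for $r\ge1/4$. It follows that $\psi(z_t)\ge12$ in odd phases and $\psi(z_t)\le-12$ in even phases.

We claim that $u_{j,t}=\bar u_{j,t}+e_{j,t}$ on $\Omega$ for all $1\le j\le m$ and $t\le\Pi$. This holds at $t=0$. If it holds in a round $t$ of phase $l$, then $w_t$ has type $l$, by Step 4 and the bounds on $\psi$. By (16), $\partial\Phi/\partial u_j=-g_{j,t}$ at $w_t$. Thus
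$$u_{j,t+1}=(1-h_j)u_{j,t}+h_jg_{j,t}-\sqrt{h_j/A}\,s_t\xi_{t,j},$$
and (18) gives the claim at time $t+1$.

In particular, $u_{j,\Pi}\ge0.9$ on $\Omega$ for every $j$. By (17), $\Delta_\Pi\ge Am/5$.

**Step 6: Later periods.** The gradient step fixes the origin and is $(1-h_1)$-Lipschitz. Hence $\mathbb E\|w_t\|^2\le d/h_1$ for all $t$. For $l\ge1$, restart a copy of the recursion from the origin at time $l\Pi$, with the same noise. Let $w'$ be its state at time $(l+1)\Pi$, and put $w=w_{(l+1)\Pi}$. Since $d\le2\cdot10^6A/\beta^3$, for large enough $m_0$ we have
$$\mathbb E\|w-w'\|^2\le dN^me^{-2N^m}\le Am/10 .$$
Smoothness gives $F(w')-F^*\le2(F(w)-F^*)+\|w-w'\|^2$. As $w'$ has the law of $w_\Pi$, we conclude that
$$\Delta_{(l+1)\Pi}\ge Am/20\ge c(\vartheta)\,d\min\{d,1+\ln\kappa\}\qquad\text{for all }l\ge1.\qquad∎$$

## Appendix C: Proof of Theorem 4

For the upper bound, take $\varepsilon=1$ in Theorem 1. When $\rho\le1/2$, we have $\Gamma\le2(\zeta_1+\zeta_2ds^2)$ and $W\le8v\zeta_1+2ds^2$.

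For the lower bound, it suffices to attain each of its four terms in a separate system. Theorem 3, applied to a single user whose noise level switches between $s$ and $s/2$, gives the term $ds^2\min\{d,1+\ln\kappa\}/L$. The other three terms vanish if $q=0$, so assume $q>0$.

In the remaining systems the task has one member, with loss $F$, and $w_0=0$. In each round, independently with probability $q^2/v$, one intruder joins with aggregation weight $v/q$. If $v=q$, the intruder replaces the member. Then $\delta_t$ has conditional mean $q$ and conditional second moment $v$.

The intruder has loss $F+\varphi$, where $\varphi$ is chosen from a finite family, so that $b_t=\delta_t\nabla\varphi(w_t)$. Since $\zeta_2\ge4$, we have $\|\nabla F\|\le R/2$. Thus (A2) holds whenever $\|\nabla\varphi\|\le R/2$.

*1) The term $q^2\zeta_1/\mu$:* Take $F=\mu\|w\|^2/2$ and no DP noise. Let $\varphi=-\sqrt{\zeta_1}\,x/2$, where $x$ is the first coordinate. Then $\mathbb Ex_t\to q\sqrt{\zeta_1}/(2\mu)$. By Jensen's inequality, the floor is at least $q^2\zeta_1/(8\mu)$.

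*2) The term $v\zeta_1\min\{d,1+\ln\kappa\}/L$:* Let $m=\min\{d,1+\lfloor\log_2\kappa\rfloor\}$ and use no DP noise. Let $F$ be a diagonal quadratic with minimizer $0$. Its curvature is $2^{-j}L$ in the coordinate $x^{(j)}$ for $0\le j<m$, and $\mu$ in all other coordinates.

Use periods of length $2^m-1$. In the $l$-th round from the end of a period, where $2^j\le l<2^{j+1}$, take $\varphi=\pm\sqrt{\zeta_1}\,x^{(j)}/2$ with an independent fair sign. At the end of each period,
$$\mathbb E\big(x^{(j)}\big)^2\ge2^j(1-2^{-j})^{4(2^j-1)}\frac{v\zeta_1}{4L^2}\ge2^je^{-4}\frac{v\zeta_1}{4L^2},$$
with the convention $0^0=1$. Summing over $j$, the floor is at least $e^{-4}mv\zeta_1/(8L)$.

*3) The term $q^2\zeta_2ds^2/\mu$:* Assume $s>0$, and choose the user noise levels so that $s_t=s$. Write $w=(x,z)\in\mathbb R\times\mathbb R^{d-1}$ and let $F=\mu x^2/2+L\|z\|^2/2$. Put
$$D=s\sqrt{d-1},\qquad\ell=\frac D{4L},\qquad\chi(z)=\frac{L^2\|z\|^2}{D^2+L^2\|z\|^2},$$
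$$\varphi_j=\frac{\sqrt{\zeta_2}}2\,D\ell\,\chi(z)\sin\Big(\frac x\ell+\frac{j\pi}2\Big),\qquad j=0,1,2,3 .$$
Both $D\chi$ and $D\ell\|\nabla\chi\|$ are at most $L\|z\|/2$, so $\|\nabla\varphi_j\|\le R/2$. In round $t$, use an index $j$ with $\cos(x_t/\ell+j\pi/2)\le-1/\sqrt2$. Then
$$\mathbb Ex_{t+1}\ge\Big(1-\frac1\kappa\Big)\mathbb Ex_t+\frac{q\sqrt{\zeta_2}\,D}{2\sqrt2\,L}\,\mathbb E\chi(z_t).$$

For $t\ge1$, condition on everything before $\xi_{t-1}$ is drawn. Then $L^2\|z_t\|^2/s^2$ is a noncentral chi-square variable with $d-1$ degrees of freedom. It stochastically dominates the central one, which exceeds its mean $d-1$ with probability at least an absolute constant $c_3>0$. Hence $\mathbb E\chi(z_t)\ge c_3/2$, and
$$\liminf_{t\to\infty}\mathbb Ex_t\ge\frac{c_3\,q\sqrt{\zeta_2}\,D}{4\sqrt2\,\mu}.$$
By Jensen's inequality, the floor is at least $c_3^2q^2\zeta_2(d-1)s^2/(64\mu)$. Since $d-1\ge d/2$, this is the last required term. ∎
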